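# A Necessary and Sufficient Parameter Condition for the Proximal-Based Parallel Decomposition Methods with Convex Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Ni, Zhu, and Yu proved that two proximal-based parallel decomposition methods converge for separable convex programs with linear equality constraints when a normalized step size is below 1. For linear coupling this bound has since been raised to 4/3. For nonlinear coupling, the analyses of these iterations known to us stop at 1. We study the methods, with constant parameters, on finite-dimensional problems coupled by linear equalities and by convex, possibly nonsmooth, inequalities. Fix the constraint map $h$, the convex set $\mathcal X$, the penalty $\beta$, and a positive definite block diagonal proximal matrix $D$. We prove that the iterates converge from every starting point, for all separable convex objectives and right-hand sides that admit a saddle point, if and only if $\beta\|h(x)-h(x')\|^2<\frac43\|x-x'\|_D^2$ for all distinct $x,x'\in\mathcal X$. If the condition holds, the averaged iterates have objective and feasibility errors $O(1/k)$. If it fails, some such problem has an orbit of period two.

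## 1. Introduction

We consider the separable convex program

$$
\begin{aligned}
\min_{x_i\in\mathcal X_i}\quad&\theta(x):=\sum_{i=1}^N\theta_i(x_i)\\
\text{s.t.}\quad&\sum_{i=1}^NA_ix_i=b_E,\qquad \sum_{i=1}^Nc_i(x_i)\le b_I ,
\end{aligned}\tag{1}
$$

where $\mathcal X_i\subset\mathbb R^{n_i}$ is nonempty, closed, and convex, $A_i\in\mathbb R^{m_E\times n_i}$, and both $\theta_i:\mathbb R^{n_i}\to\mathbb R$ and the components of $c_i:\mathbb R^{n_i}\to\mathbb R^{m_I}$ are convex. Either group of constraints may be absent. We write

$$
h_i(x_i)=\begin{pmatrix}A_ix_i\\ c_i(x_i)\end{pmatrix},\qquad h(x)=\sum_ih_i(x_i),\qquad b=\begin{pmatrix}b_E\\ b_I\end{pmatrix},\qquad H(x)=h(x)-b .
$$

Let $\mathcal X=\prod_i\mathcal X_i$, and let $P_\Lambda$ be the projection onto the multiplier cone $\Lambda=\mathbb R^{m_E}\times\mathbb R^{m_I}_+$.

Given $\beta>0$ and a symmetric positive definite matrix $D=\operatorname{diag}(D_1,\dots,D_N)$, a parallel decomposition step predicts the multiplier and then solves $N$ independent subproblems:

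$$
\begin{aligned}
p^k&=P_\Lambda\big(\lambda^k+\beta H(x^k)\big),\\
x_i^{k+1}&=\arg\min_{x_i\in\mathcal X_i}\ \theta_i(x_i)+\langle p^k,h_i(x_i)\rangle+\tfrac12\|x_i-x_i^k\|_{D_i}^2 .
\end{aligned}\tag{2}
$$

The multiplier is then corrected by one of the two rules

$$
\lambda^{k+1}=P_\Lambda\big(\lambda^k+\beta H(x^{k+1})\big),\tag{3a}
$$

$$
\lambda^{k+1}=p^k+\beta\big(h(x^{k+1})-h(x^k)\big).\tag{3b}
$$

Without inequalities the two rules coincide. In that case, for $N=2$ and up to the sign of the multiplier, the choice $D_i=r_iI$ gives the first parallel decomposition method (FPDM) of He and Yuan [2], which contains the method of Chen and Teboulle [3]. The choice $D_i=r_iI+\beta A_i^TA_i$ gives their second method (SPDM). We keep these names for the same choices of $D_i$, with $r_i>0$, when inequalities are present.

Ma, Ni, Zhu, and Yu [1, Theorem 8] proved convergence of the FPDM and the SPDM, for two blocks and equality constraints, under the respective conditions

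$$
\sum_i\frac{\beta\|A_i^TA_i\|}{r_i}<1,\qquad\qquad
\sum_i\frac{\beta\|A_i^TA_i\|}{r_i+\beta\|A_i^TA_i\|}<1 .\tag{4}
$$

Each sum is an upper bound for the normalized step size $\kappa$, defined as the least number in $[0,\infty]$ such that

$$
\beta\|h(x)-h(x')\|^2\le\kappa\|x-x'\|_D^2\qquad\text{for all distinct }x,x'\in\mathcal X .\tag{5}
$$

For linear coupling, more is now known. He, Ma, and Yuan [4] obtained the optimal bound $4/3$ for equality constraints, and He, Xu, and Yuan [5] treated linear inequalities with rule (3b). For linear $h$, that rule gives a Chambolle–Pock iteration [6], whose enlarged step size ranges are studied in [7–10].

For nonlinear coupling, rule (3a) belongs to Tseng's alternating projection-proximal methods [11]. Rule (3b) is a forward-backward-forward correction [12] of the multiplier, and it yields the virtual queue algorithm of Yu and Neely [13]. A linearized relative is analyzed in [14]. The constant step size conditions in these works do not go beyond $\kappa=1$. Relaxed conditions have been proposed for a different scheme, which uses derivatives of the coupling map and an additional correction step [15]. We know of no convergence theorem for (2)–(3) with nonlinear $h$ and $\kappa>1$.

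In this paper, we show that the admissible parameters are exactly those for which

$$
\boxed{\ \beta\|h(x)-h(x')\|^2<\tfrac43\|x-x'\|_D^2\qquad\text{for all distinct }x,x'\in\mathcal X .\ }\tag{6}
$$

Our contributions are the following.

- (i) If (1) has a saddle point and (6) holds, then the iterates converge to a saddle point under either rule. In particular, the bound $4/3$ remains valid for nonlinear and nonsmooth convex constraints.
- (ii) Condition (6) is necessary for each given $h$ and $\mathcal X$. Whenever it fails, there are an objective and a right-hand side such that (1) has a saddle point and the method has an orbit of period two. This also settles the boundary case $\kappa=4/3$.
- (iii) If a saddle point exists, the ergodic rate $O(1/k)$ holds for $\kappa\le4/3$. For rule (3a), the smallest KKT residual among the first $k$ iterates is $o(k^{-1/2})$ when $\kappa<4/3$, and so is the residual of the last iterate when $\kappa\le1$.

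Section 2 contains the variational formulation and a property of the Lagrangian on which our analysis rests. The results are proved in Section 3. Section 4 evaluates (6) in three examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Variational Inequality Characterization

Let $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,H(x)\rangle$ and $\Omega=\mathcal X\times\Lambda$. A point $\mu^*=(x^*,\lambda^*)\in\Omega$ is a saddle point if and only if

$$
\mathcal L(x^*,\lambda)-\mathcal L(x,\lambda^*)\le0\qquad\forall\,\mu=(x,\lambda)\in\Omega .\tag{7}
$$

In that case $x^*$ solves (1). We denote the set of saddle points by $\Omega^*$.

For $\lambda\in\Lambda$, the function $\mathcal L(\cdot,\lambda)$ is finite and convex. We write $\partial_x\mathcal L(x,\lambda)$ for the subdifferential of its sum with the indicator function of $\mathcal X$. This set is nonempty and closed on $\Omega$. With $N_\Lambda$ the normal cone, (7) says that $0\in\partial_x\mathcal L(x^*,\lambda^*)$ and $H(x^*)\in N_\Lambda(\lambda^*)$.

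The substitution

$$
x\leftarrow D^{1/2}x,\qquad(\lambda,p)\leftarrow\beta^{-1/2}(\lambda,p),\qquad(h,b)\leftarrow\beta^{1/2}(h,b)
$$

preserves the form of (1)–(3), the number $\kappa$, and condition (6). **We therefore take $\beta=1$ and $D=I$ unless these parameters are displayed.** In these variables we define, on $\Omega$, the primal slope and the KKT residual by

$$
\sigma(x,\lambda)=\operatorname{dist}\big(0,\partial_x\mathcal L(x,\lambda)\big),\qquad
\mathcal R(x,\lambda)^2=\sigma(x,\lambda)^2+\operatorname{dist}\big(H(x),N_\Lambda(\lambda)\big)^2 .\tag{8}
$$

### 2.2. Some Properties of the Lagrangian

Recall that $z-P_\Lambda(z)\in N_\Lambda(P_\Lambda(z))$. We also use two facts from [16].

- *Sum rule* (Theorem 23.8). If $\varphi$ is proper and convex and $\psi$ is finite and convex, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.
- *Existence of multipliers* (Theorems 28.2 and 28.3). A program of the form (1) over a compact convex set $C$ has a saddle point if some feasible point in the relative interior of $C$ strictly satisfies every inequality that is not affine on $C$.

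The first part of the next lemma is the usual monotonicity of the Lagrangian. The second part lets us change the multiplier in a subgradient without using a derivative of $h$.

**Lemma 1.** *Let $x,x'\in\mathcal X$, $y,y'\in\Lambda$, and $g\in\partial_x\mathcal L(x,y)$.*

*(i) Every $g'\in\partial_x\mathcal L(x',y')$ satisfies $\langle g'-g,x'-x\rangle\ge\langle y'-y,h(x')-h(x)\rangle$.*

*(ii) If $\kappa<\infty$, there is $\tilde g\in\partial_x\mathcal L(x,y')$ with $\|\tilde g-g\|\le\sqrt\kappa\,\|y'-y\|$.*

*Proof.* For (i), add the subgradient inequalities

$$
\mathcal L(x',y)\ge\mathcal L(x,y)+\langle g,x'-x\rangle,\qquad
\mathcal L(x,y')\ge\mathcal L(x',y')+\langle g',x-x'\rangle .
$$

For (ii), put $\eta=\sqrt\kappa\|y'-y\|$. For every $z\in\mathcal X$,

$$
\begin{aligned}
\mathcal L(z,y')-\mathcal L(x,y')&=\mathcal L(z,y)-\mathcal L(x,y)+\langle y'-y,h(z)-h(x)\rangle\\
&\ge\langle g,z-x\rangle-\eta\|z-x\| .
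\end{aligned}
$$

Hence $x$ minimizes $\mathcal L(z,y')-\langle g,z\rangle+\eta\|z-x\|$ over $z\in\mathcal X$. Since $y'\in\Lambda$, all three terms are convex. The sum rule gives $g=\tilde g+\xi$ with $\tilde g\in\partial_x\mathcal L(x,y')$ and $\|\xi\|\le\eta$. ∎

## 3. Theoretical Results on the Parameter Range

Let $\mu^k=(x^k,\lambda^k)$ be generated by (2) and either rule in (3). Since $x^1\in\mathcal X$ for every starting point, we may shift the index and assume $x^0\in\mathcal X$. Set

$$
d^k=x^{k+1}-x^k,\qquad\Delta^k=h(x^{k+1})-h(x^k),\qquad u^k=p^k-\lambda^k,\qquad e^k=\lambda^{k+1}-p^k .
$$

Then $\lambda^{k+1}-\lambda^k=u^k+e^k$ and $p^{k+1}-p^k=e^k+u^{k+1}$. For $\mu=(x,\lambda)\in\Omega$, let

$$
\Gamma_k(\mu)=\mathcal L(x^{k+1},\lambda)-\mathcal L(x,p^k).
$$

This quantity is nonnegative when $\mu\in\Omega^*$. The optimality conditions of (2) are

$$
-d^k\in\partial_x\mathcal L(x^{k+1},p^k),\qquad n^k:=H(x^k)-u^k\in N_\Lambda(p^k).\tag{9}
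$$

### 3.1. The Descent Property in the Enlarged Range

We begin with an extragradient estimate of the kind used in [3, 11, 12], written so that it covers both rules.

**Lemma 2.** *The number $\varepsilon_k=\langle\Delta^k-e^k,e^k\rangle$ is nonnegative, so that $\|e^k\|\le\|\Delta^k\|$. For every $\mu\in\Omega$,*

$$
\|\mu^{k+1}-\mu\|^2+2\Gamma_k(\mu)\le\|\mu^k-\mu\|^2-\|u^k\|^2-\|d^k\|^2+\|e^k\|^2+2\varepsilon_k .\tag{10}
$$

*Proof.* Define

$$
\hat n^k=H(x^{k+1})-(\lambda^{k+1}-\lambda^k)=n^k+\Delta^k-e^k .
$$

We claim that

$$
\langle\hat n^k,\lambda-p^k\rangle\le\varepsilon_k\qquad\forall\lambda\in\Lambda .\tag{11}
$$

Under (3b) we have $e^k=\Delta^k$. Thus $\hat n^k=n^k$ and $\varepsilon_k=0$, and (11) follows from (9). Under (3a) we have $\hat n^k\in N_\Lambda(\lambda^{k+1})$, and $\langle n^k,e^k\rangle\le0$ because $\lambda^{k+1}\in\Lambda$. Hence

$$
\langle\hat n^k,\lambda-p^k\rangle\le\langle\hat n^k,e^k\rangle\le\langle\hat n^k-n^k,e^k\rangle=\varepsilon_k .
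$$

This proves (11). The choice $\lambda=p^k$ gives $\varepsilon_k\ge0$.

By (11),

$$
\begin{aligned}
2\langle H(x^{k+1}),\lambda-p^k\rangle&\le2\langle\lambda^{k+1}-\lambda^k,\lambda-p^k\rangle+2\varepsilon_k\\
&=\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2+\|e^k\|^2-\|u^k\|^2+2\varepsilon_k .
\end{aligned}
$$

By the first inclusion in (9),

$$
2\big(\mathcal L(x^{k+1},p^k)-\mathcal L(x,p^k)\big)\le2\langle d^k,x-x^{k+1}\rangle=\|x^k-x\|^2-\|x^{k+1}-x\|^2-\|d^k\|^2 .
$$

The sum of these two inequalities is (10). ∎

Note that

$$
\|e^k\|^2+2\varepsilon_k=\|\Delta^k\|^2-\|\Delta^k-e^k\|^2\le\|\Delta^k\|^2 .\tag{12}
$$

Lemma 2 therefore gives Fejér monotonicity when $\kappa\le1$. To go further, we track the primal slope.

**Lemma 3.** *Suppose that $\kappa<\infty$. Then $\|d^k\|\le\sigma(x^k,p^k)$, and for all $y,y'\in\Lambda$,*

$$
\sigma(x^{k+1},y')^2\le\sigma(x^k,y)^2+\kappa\|y'-p^k\|^2-2\langle y'-y,\Delta^k\rangle .\tag{13}
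$$

*Proof.* For any $g\in\partial_x\mathcal L(x^k,p^k)$, Lemma 1(i) and (9) give $\langle-d^k-g,d^k\rangle\ge0$. Hence $\|d^k\|\le\|g\|$, which proves the first assertion.

Now let $g$ be the element of least norm in $\partial_x\mathcal L(x^k,y)$. By (9) and Lemma 1(ii), there is $g'\in\partial_x\mathcal L(x^{k+1},y')$ with $\|g'+d^k\|^2\le\kappa\|y'-p^k\|^2$. Lemma 1(i) yields

$$
\begin{aligned}
2\langle y'-y,\Delta^k\rangle&\le2\langle g'-g,d^k\rangle\\
&=\|g'+d^k\|^2-\|g'\|^2-\|g+d^k\|^2+\|g\|^2\\
&\le\kappa\|y'-p^k\|^2-\sigma(x^{k+1},y')^2+\sigma(x^k,y)^2 .
\end{aligned}
$$

This is (13). ∎

**Theorem 4.** *Suppose that $\kappa\le4/3$. Put $\sigma_k=\sigma(x^k,p^k)$ and*

$$
\begin{aligned}
V_k(\mu)&=\|\mu^k-\mu\|^2-\|u^k\|^2+\tfrac12\sigma_k^2,\\
E_k&=\Big(\|d^k\|^2-\tfrac34\|\Delta^k\|^2\Big)+\tfrac13\Big\|2e^k-u^{k+1}-\tfrac32\Delta^k\Big\|^2 .
\end{aligned}\tag{14}
$$

*Both summands of $E_k$ are nonnegative, and for every $\mu\in\Omega$,*

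$$
V_{k+1}(\mu)+2\Gamma_k(\mu)+E_k\le V_k(\mu),\tag{15}
$$

$$
\|\mu^{k+1}-\mu\|^2+2\Gamma_k(\mu)\le V_k(\mu).\tag{16}
$$

*Consequently,*

$$
\|\mu^{k+1}-\mu\|^2+2\sum_{j=0}^k\Gamma_j(\mu)+\sum_{j=0}^{k-1}E_j\le\|\mu^0-\mu\|^2+\tfrac12\sigma_0^2 .\tag{17}
$$

*Proof.* The first summand of $E_k$ is nonnegative by (5). Write $d,\Delta,e,u^+$ for $d^k,\Delta^k,e^k,u^{k+1}$. Taking $y=p^k$ and $y'=p^{k+1}$ in (13), we get

$$
\tfrac12\sigma_{k+1}^2\le\tfrac12\sigma_k^2+\tfrac23\|e+u^+\|^2-\langle e+u^+,\Delta\rangle .
$$

Add this to (10), and replace $2\varepsilon_k$ by $3\varepsilon_k$, which is allowed since $\varepsilon_k\ge0$. The result is

$$
\begin{aligned}
&V_{k+1}(\mu)+2\Gamma_k(\mu)-V_k(\mu)\\
&\quad\le-\|d\|^2-\|u^+\|^2+\|e\|^2+3\langle\Delta-e,e\rangle+\tfrac23\|e+u^+\|^2-\langle e+u^+,\Delta\rangle\\
&\quad=-\|d\|^2+\langle\Delta,2e-u^+\rangle-\tfrac13\|2e-u^+\|^2\\
&\quad=-E_k .
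\end{aligned}
$$

This proves (15). Next, (5), (12), and Lemma 3 give

$$
-\|d\|^2+\|e\|^2+2\varepsilon_k\le\tfrac13\|d\|^2\le\tfrac12\sigma_k^2 ,
$$

so (16) follows from (10). Summing (15) over the first $k$ iterations and applying (16) gives (17). ∎

**Remark 5.** Adding an inequality between successive iterates to the basic estimate is also how the bound $4/3$ is reached for linear coupling; see [4, 7, 8]. For linear $h$, the second difference $\Delta^{k+1}-\Delta^k$ is bounded in norm by $\sqrt\kappa\|d^{k+1}-d^k\|$. This fails for nonlinear $h$, for instance when three equally spaced points straddle a kink. Lemma 3 avoids second differences by moving the subgradient to the new multiplier before applying monotonicity.

### 3.2. The Necessity of the Parameter Condition

**Theorem 6.** *Let the maps $h_i$, the sets $\mathcal X_i$, and the parameters $\beta,D$ be given, and suppose that (6) fails. Then there are finite convex functions $\theta_i$ and a vector $b$ such that $\Omega^*\neq\emptyset$ and the method, under either rule, has an orbit whose primal iterates alternate between two distinct points.*

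*Proof.* We use the normalized variables. Choose $x'\ne x''$ in $\mathcal X$ with $\|h(x'')-h(x')\|^2\ge\frac43\|x''-x'\|^2$.

*Step 1: A point where the derivative is large.* Let $\alpha_i=\|x_i''-x_i'\|$ and $\mathcal I=\{i:\alpha_i>0\}$, and put $\alpha=(\alpha_i)_{i\in\mathcal I}$. For $i\in\mathcal I$, define

$$
w_i=(x_i''-x_i')/\alpha_i,\qquad\phi_i(s)=h_i(x_i'+sw_i)\quad(0\le s\le\alpha_i).
$$

The components of $\phi_i$ are convex and Lipschitz continuous. Its right derivative $\phi_i'$ is therefore continuous outside a countable set. Let $J(t)$ be the matrix with columns $\phi_i'(t\alpha_i)$, $i\in\mathcal I$. Then

$$
\Big\|\int_0^1J(t)\alpha\,dt\Big\|^2=\|h(x'')-h(x')\|^2\ge\tfrac43\|\alpha\|^2 .
$$

If all the $\phi_i$ are affine, then $J(t)$ is constant and $\|J(t)\|^2\ge4/3$. In this case take $\bar t=1/2$.

Otherwise, $J(t)\alpha$ is not almost everywhere constant, because a sum of convex functions is affine only if every term is. Jensen's inequality is then strict, and $\int_0^1\|J(t)\alpha\|^2dt>\frac43\|\alpha\|^2$. In this case take a continuity point $\bar t\in(0,1)$ of $J(\cdot)$ with $\|J(\bar t)\|^2>4/3$.

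In both cases, put $J=J(\bar t)$ and choose a unit vector $v$ with $J^TJv=\|J\|^2v$.

*Step 2: The orbit.* For small $\tau>0$, the numbers $s_i^\pm=\bar t\alpha_i\pm\tau v_i$ lie in $(0,\alpha_i)$. Set $x_i^\pm=x_i'+s_i^\pm w_i$ for $i\in\mathcal I$, and $x_i^\pm=x_i'$ otherwise. The points $x^\pm$ are distinct and lie in $\mathcal X$. Let $\bar x$ be their midpoint, and define

$$
b=\tfrac12\big(h(x^+)+h(x^-)\big),\qquad q=\tfrac12\big(h(x^+)-h(x^-)\big)=\tau Jv+o(\tau),
$$

$$
\lambda^\pm=\tfrac32|q|\pm\tfrac12q,\qquad p^\pm=\tfrac32|q|\pm\tfrac32q ,
$$

where $|q|$ is taken componentwise. These four multipliers belong to $\Lambda$, and $H(x^\pm)=\pm q$. Moreover,

$$
\lambda^\pm+H(x^\pm)=p^\pm,\qquad\lambda^\pm+H(x^\mp)=\lambda^\mp,\qquad p^\pm+h(x^\mp)-h(x^\pm)=\lambda^\mp .
$$

Thus either rule exchanges $(x^+,\lambda^+)$ and $(x^-,\lambda^-)$, provided that

$$
x^\pm\ \text{ minimizes }\ \theta(x)+\langle p^\mp,h(x)\rangle+\tfrac12\|x-x^\mp\|^2\ \text{ over }\mathcal X .\tag{18}
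$$

*Step 3: An objective on a box.* For $i\in\mathcal I$, put

$$
\zeta_i^\pm=\mp2\tau v_i-\langle p^\mp,\phi_i'(s_i^\pm)\rangle .\tag{19}
$$

We have $p^\pm=O(\tau)$ and $p^+-p^-=3q$, and $\phi_i'(s_i^\pm)$ tends to the $i$th column of $J$ as $\tau\to0$. Therefore

$$
\zeta_i^+-\zeta_i^-=\big(3\|J\|^2-4\big)\tau v_i+o(\tau).
$$

In the affine case the remainder is zero, and in the other case $3\|J\|^2-4>0$. So we can fix $\tau$ such that $(\zeta_i^+-\zeta_i^-)v_i\ge0$ for all $i\in\mathcal I$. Define

$$
\hat\theta_i(x_i)=\max\big\{\zeta_i^+\langle w_i,x_i-\bar x_i\rangle,\ \zeta_i^-\langle w_i,x_i-\bar x_i\rangle\big\}\qquad(i\in\mathcal I),
$$

and let $\hat\theta_i=0$ for $i\notin\mathcal I$. By the sign condition, $\zeta_i^\pm$ is a subgradient of $s\mapsto\hat\theta_i(x_i'+sw_i)$ at $s_i^\pm$.

Let $C_i$ be the segment joining $x_i^-$ and $x_i^+$, and let $C=\prod_iC_i\subset\mathcal X$. Equation (19) is the optimality condition along each segment. Hence (18) holds with $\hat\theta=\sum_i\hat\theta_i$ in place of $\theta$ and $C$ in place of $\mathcal X$.

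*Step 4: A saddle point.* The point $\bar x$ lies in the relative interior of $C$, and it is feasible by convexity. Suppose that an inequality is active at $\bar x$. By the definition of $b$, each of its $N$ convex summands then satisfies the midpoint inequality on $C_i$ with equality. That constraint is therefore affine on $C$. By the existence result in Section 2.2, the problem with objective $\hat\theta$ over $C$ has a saddle point $(x^*,\lambda^*)$.

*Step 5: Removing the box.* Suppose that $z$ minimizes a finite convex function $\psi$ over $C$. Then $-\nu\in\partial\psi(z)$ for some $\nu$ with $\nu_i\in N_{C_i}(z_i)$. If $M\ge\max_i\|\nu_i\|$, then $\nu_i$ is a subgradient of $M\operatorname{dist}(\cdot,C_i)$ at $z_i$. Hence $z$ is a global minimizer of $\psi(x)+M\sum_i\operatorname{dist}(x_i,C_i)$.

Apply this to the two minimizers $x^\pm$ of Step 3 and to the minimizer $x^*$ of $\hat\theta+\langle\lambda^*,H\rangle$. For large $M$, the functions $\theta_i=\hat\theta_i+M\operatorname{dist}(\cdot,C_i)$ satisfy (18), and $(x^*,\lambda^*)$ is a saddle point of (1). ∎

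**Remark 7.** Linear examples showing that $4/3$ cannot be increased in general appear in [4, 8]. Theorem 6 applies to each prescribed constraint map. It includes the case $\kappa=\infty$: if $h$ is not Lipschitz continuous on $\mathcal X$, then no constant parameters work for all objectives and right-hand sides.

### 3.3. The Convergence

We can now state the main theorem.

**Theorem 8.** *Let the maps $h_i$, the sets $\mathcal X_i$, and the parameters $\beta,D$ be given, and fix one of the rules (3a), (3b). The following statements are equivalent.*

*(a) Condition (6) holds.*

*(b) For all finite convex functions $\theta_i$ and all vectors $b$ with $\Omega^*\ne\emptyset$, and for every starting point, the sequence $\{\mu^k\}$ converges to a point of $\Omega^*$.*

*Proof.* Theorem 6 shows that (b) implies (a). Assume (a), so that $\kappa\le4/3$. For each $\mu^*\in\Omega^*$, Theorem 4 shows that $V_k(\mu^*)$ is nonnegative and nonincreasing, and hence convergent. It also shows that $\{\mu^k\}$ is bounded and that $\sum_kE_k<\infty$.

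The first summand of $E_k$ tends to zero. Every cluster point $(x,x')$ of the bounded sequence $(x^k,x^{k+1})$ therefore lies in $\mathcal X\times\mathcal X$ and satisfies $\|h(x)-h(x')\|^2=\frac43\|x-x'\|^2$. By (6), $x=x'$. Thus $d^k\to0$. It follows from (5) and Lemma 2 that $\Delta^k\to0$ and $e^k\to0$. The second summand of $E_k$ also tends to zero, so $u^k\to0$.

Let a subsequence of $\{\mu^k\}$ converge to $\bar\mu=(\bar x,\bar\lambda)$. Along it, $\mu^{k+1}\to\bar\mu$ and $p^k\to\bar\lambda$, so $\bar\mu\in\Omega$. Passing to the limit in (10) gives $\mathcal L(\bar x,\lambda)-\mathcal L(x,\bar\lambda)\le0$ for all $(x,\lambda)\in\Omega$. Hence $\bar\mu\in\Omega^*$.

We finish with Opial's argument [17]. If $\mu'$ and $\mu''$ are cluster points, then

$$
V_k(\mu')-V_k(\mu'')=\|\mu^k-\mu'\|^2-\|\mu^k-\mu''\|^2$$

converges. Along the two subsequences its limits are $-\|\mu'-\mu''\|^2$ and $\|\mu'-\mu''\|^2$. Therefore $\mu'=\mu''$. ∎

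**Corollary 9.** *Suppose that $\Omega^*\ne\emptyset$ and that $c_i$ is $\ell_i$-Lipschitz on $\mathcal X_i$. Put $a_i=\|A_i^TA_i\|$. Under either rule, the FPDM converges to a saddle point if*

$$
\sum_{i=1}^N\frac{\beta(a_i+\ell_i^2)}{r_i}<\frac43,\tag{20}
$$

*and the SPDM converges to a saddle point if*

$$
\sum_{i=1}^N\max\left\{\frac{\beta(a_i+\ell_i^2)}{r_i+\beta a_i},\ \frac{\beta\ell_i^2}{r_i}\right\}<\frac43 .\tag{21}
$$

*Proof.* Let $\kappa_i$ be the $i$th summand. We claim that

$$
\beta\|h_i(x_i)-h_i(x_i')\|^2\le\kappa_i\|x_i-x_i'\|_{D_i}^2\qquad(x_i,x_i'\in\mathcal X_i).
$$

This is immediate for the FPDM. For the SPDM, it holds because $t\mapsto\beta(t+\ell_i^2)/(r_i+\beta t)$ is monotone on $[0,a_i]$ and so attains its maximum at an endpoint. The triangle and Cauchy–Schwarz inequalities give $\kappa\le\sum_i\kappa_i<4/3$, and Theorem 8 applies. ∎

**Remark 10.** For $\ell_i=0$, conditions (20) and (21) are the conditions (4) of [1] with $4/3$ in place of 1, in agreement with [4]. The algorithm of [13] uses $\beta=1$ and the proximal term $\alpha\|x-x^k\|^2$. For an $\ell$-Lipschitz constraint map, Theorem 8 lowers its threshold for $\alpha$ from $\ell^2/2$ to $3\ell^2/8$.

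**Remark 11.** The proof that (a) implies (b) does not use the product form of $\mathcal X$. Concerning $\Lambda$, it uses only that this is a closed convex cone and that $\langle\lambda,h\rangle$ is convex for $\lambda\in\Lambda$. It therefore covers convex conic constraints as well.

For a single problem and a starting point with $x^0\in\mathcal X$, it suffices that (6) hold on $\mathcal X\cap\{\|x-x^*\|\le R\}$, where $\mu^*\in\Omega^*$ and $R^2>\|\mu^0-\mu^*\|^2+\frac12\sigma_0^2$. To see this, add the ball as a constraint. By (17), the resulting primal iterates and their limit lie in its interior. By convexity, the iterates coincide with the original ones, and the limit is a saddle point of (1).

### 3.4. The Convergence Rates

Let $\bar x^k=\frac1k\sum_{j=1}^kx^j$. The constraint violation at $x$ is $\|P_\Lambda(H(x))\|$. Part (ii) below follows the approach of Cai, Oikonomou, and Zheng [18], who proved that the corresponding residual is monotone for the extragradient method with a Lipschitz operator. Here the primal part of the operator may be set-valued.

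**Theorem 12.** *Let $\mu^*\in\Omega^*$.*

*(i) If $\kappa\le4/3$, then under either rule,*

$$
\|P_\Lambda(H(\bar x^k))\|\le\frac{C_0}k,\qquad-\frac{\|\lambda^*\|C_0}k\le\theta(\bar x^k)-\theta(x^*)\le\frac{C_0}k,
$$

*where $2C_0=\|x^0-x^*\|^2+(\|\lambda^0\|+\|\lambda^*\|+1)^2+\frac12\sigma_0^2$.*

*(ii) Under rule (3a), if $\kappa<4/3$, then $\min_{1\le j\le k}\mathcal R(\mu^j)=o(k^{-1/2})$. If $\kappa\le1$, then $\mathcal R(\mu^k)$ is nonincreasing for $k\ge1$, and $\mathcal R(\mu^k)=o(k^{-1/2})$.*

*Proof.* (i) Apply (17) at $(x^*,\lambda)$, where $\lambda\in\Lambda$ and $\|\lambda\|\le\|\lambda^*\|+1$. Since $\mathcal L(x^*,p^j)\le\theta(x^*)$, convexity gives

$$
\mathcal L(\bar x^k,\lambda)-\theta(x^*)\le C_0/k .
$$

Taking $\lambda=0$ proves the upper bound on the objective. Put $z=P_\Lambda(H(\bar x^k))$. If $z\neq0$, take $\lambda=\lambda^*+z/\|z\|$. Since $\langle z,H(\bar x^k)\rangle=\|z\|^2$ and $\mathcal L(\bar x^k,\lambda^*)\ge\theta(x^*)$, we get $\|z\|\le C_0/k$. Finally,

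$$
\theta(\bar x^k)-\theta(x^*)\ge-\langle\lambda^*,H(\bar x^k)\rangle\ge-\|\lambda^*\|\,\|z\| .
$$

(ii) Under (3a), we have $\hat n^k=H(x^{k+1})-(u^k+e^k)\in N_\Lambda(\lambda^{k+1})$. Together with (9) and Lemma 1(ii), this gives

$$
\mathcal R(\mu^{k+1})^2\le\big(\|d^k\|+\sqrt\kappa\|e^k\|\big)^2+\|u^k+e^k\|^2 .
$$

If $\kappa<4/3$, then $E_k\ge(1-\frac34\kappa)\|d^k\|^2$, so $d^k$, $\Delta^k$, and $e^k$ are square summable. By (14), so is $u^k$. Hence $\sum_{k\ge1}\mathcal R(\mu^k)^2<\infty$, and

$$
\min_{1\le j\le k}\mathcal R(\mu^j)^2\le\frac2k\sum_{j\ge k/2}\mathcal R(\mu^j)^2=o(1/k).
$$

For $k\ge1$, let $n$ be the point of $N_\Lambda(\lambda^k)$ nearest to $H(x^k)$, and put $w=H(x^k)-n$. Adding

$$
\langle n,u^k\rangle\le0,\qquad\langle n^k,e^k\rangle\le0,\qquad-\langle\hat n^k,u^k+e^k\rangle\le0,
$$

we obtain

$$
\|u^k+e^k\|^2\le\langle w,u^k\rangle+\langle u^k,e^k\rangle+\langle\Delta^k,u^k+e^k\rangle .
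$$

Multiply by 2 and use $2\langle w,u^k\rangle\le\|w\|^2+\|u^k\|^2$. This yields

$$
\|u^k+e^k\|^2\le\|w\|^2-\|e^k\|^2+2\langle\Delta^k,\lambda^{k+1}-\lambda^k\rangle .
$$

Now add (13) with $y=\lambda^k$ and $y'=\lambda^{k+1}$. The inner products cancel, leaving

$$
\mathcal R(\mu^{k+1})^2\le\mathcal R(\mu^k)^2-(1-\kappa)\|e^k\|^2 .
$$

For $\kappa\le1$ the residual is therefore nonincreasing, and the last iterate attains the minimum above. ∎

## 4. Examples

We evaluate (6) in closed form for the FPDM on three constraint structures. No numerical experiments are reported.

**(i) A shared norm budget.** Let $\mathcal X_i=\mathbb R^{n_i}$ and $h(x)=\sum_i\|x_i\|$. By the Cauchy–Schwarz inequality, $\kappa\le\beta\sum_i1/r_i$. This value is attained at $x'=0$ and $\|x_i\|=1/r_i$. The exact range is therefore

$$
\beta\sum_i\frac1{r_i}<\frac43 .
$$

**(ii) A shared energy budget.** Let $\mathcal X_i=\{x_i:\|x_i\|\le R_i\}$ with $R_i>0$, and let $h(x)=\frac12\sum_i\|x_i\|^2$. The midpoint of two distinct points of a ball lies in its interior. Hence, for distinct $x,x'\in\mathcal X$,

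$$
|h(x)-h(x')|=\Big|\sum_i\Big\langle\frac{x_i+x_i'}2,x_i-x_i'\Big\rangle\Big|<\sum_iR_i\|x_i-x_i'\|\le\Big(\sum_i\frac{R_i^2}{r_i}\Big)^{1/2}\|x-x'\|_D .
$$

The constant is approached by taking $\|x_i\|=R_i$ and $x_i'=(1-t/r_i)x_i$ with $t\downarrow0$. The exact range now includes its boundary:

$$
\beta\sum_i\frac{R_i^2}{r_i}\le\frac43 .
$$

**(iii) Stable principal component pursuit.** The test problem of [1] can be written as

$$
\min\ \|X_1\|_*+\rho\|X_2\|_1\quad\text{s.t.}\quad X_1+X_2+X_3=M,\quad-X_1\le0,\quad\|X_3\|_F\le\delta ,
$$

with $\delta>0$. We take the ball as $\mathcal X_3$ and treat $-X_1\le0$ through its multiplier, so the auxiliary matrix used in [1] is not needed. The three subproblems are singular value shrinkage, entrywise shrinkage, and projection onto a ball. Entrywise, $h$ is given by the matrix

$$
\begin{pmatrix}1&1&1\\-1&0&0\end{pmatrix},
$$

whose squared norm is $2+\sqrt2$. For a common proximal parameter $r$, condition (6) is

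$$
r>\tfrac34(2+\sqrt2)\beta\approx2.561\beta .
$$

For the reformulation in [1], condition (4) requires approximately $r>3.618\beta$. Replacing 1 by $4/3$ there gives approximately $r>2.714\beta$.

## 5. Conclusions

For separable convex programs coupled by linear equalities and convex inequalities, condition (6) characterizes the constant parameters for which the parallel decomposition methods converge on all problems with a saddle point. The characterization holds for each given constraint map and for both multiplier rules. The threshold $4/3$ is thus the same for nonlinear convex constraints as for linear ones, and $\kappa=4/3$ is admissible exactly when the Lipschitz constant is not attained. We have not obtained a last-iterate rate for $1<\kappa<4/3$.
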